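# A universal decentralized adaptation algorithm for small-gain networks with nonlinear parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an adaptation algorithm of order $d+2$ for $d$ unknown parameters. It is driven by one local error signal and contains no model of the plant. Consider a finite network in which each error is bounded linearly, with exponentially fading memory, by the local parameter error, the other errors, and a bounded $L_p$ disturbance. If the gain matrix has spectral radius below one, then non-communicating copies of the algorithm produce convergent estimates and bounded errors, and the errors tend to zero whenever they are uniformly continuous. Neither the gains nor a bound on the parameters need be known.

It follows that the decentralized control problem of Tyukin and van Leeuwen is solvable with bounded feedback gains for every matched uncertainty with a known local Lipschitz bound in the parameters. The couplings may have any strength, provided they are linearly bounded by the goal errors. It also follows that networks satisfying the cyclic ISS small-gain condition, with known gains and known compact convex parameter sets, can be made adaptive without a matching condition. The threshold one is exact for a common error-driven algorithm. The algorithm is extremely slow, so the results concern solvability rather than performance.

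*Keywords:* decentralized adaptive control; nonlinear parametrization; small-gain theorem; space-filling curves

## Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm, $\|v\|_{[t_0,t]}$ the supremum of $\|v\|$ over $[t_0,t]$, and $L_{\mathbf g}\psi$ the Lie derivative. The spaces $L_p$ are taken over $[0,\infty)$, and $p$ always denotes a number in $[1,\infty)$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. For $\mu>0$ put
$$
\langle v\rangle_\mu(t)=\sup_{0\le\tau\le t}e^{-\mu(t-\tau)}\|v(\tau)\|.
$$

A *kernel* is a nonnegative Borel measure $\nu$ on $[0,\infty)$ with $\int e^{\mu\tau}d\nu(\tau)<\infty$ for some $\mu>0$. Its mass is $|\nu|$, and $(\nu*v)(t)=\int_{[0,t]}v(t-\tau)\,d\nu(\tau)$. Point masses describe static gains and delays. The kernel $e^{-\lambda\tau}d\tau$ is denoted by $E_\lambda$.

The spectral radius of a matrix $G$ is $\rho(G)$. If $G$ has nonnegative entries and $\rho(G)<1$, then $v=(I-G)^{-1}(1,\dots,1)^T$ satisfies $v>0$ and $Gv<v$ componentwise. The letters $C,c$ denote positive constants that do not depend on time and may change from line to line.

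## 1 Introduction

Suppose that a network of controlled subsystems reaches its goal when each local controller is given the true parameters of its own subsystem, and that this is certified by a small-gain argument. We ask whether the goal remains reachable when the parameters are unknown, enter nonlinearly, and must be adjusted without communication.

For linear parametrization, decentralized adaptation is classical [4, 5]. Tyukin and van Leeuwen [1] treated nonlinear parametrization without dominating the uncertainty by feedback. Their theorem has three restrictions:

- The uncertainty must be monotone in a linear functional of the parameters, with slopes between two positive constants $D_1$ and $D$.
- A partial differential equation must be solvable, so that the algorithm can be realized.
- The loop gain, multiplied by $1+D/D_1$ for each subsystem, must be less than one.

Other approaches use dominating or min-max terms [6, 7], retain monotonicity [8], or adapt in an infinite-dimensional kernel space [9]. Wang and Kellett [10] apply the small-gain theorem for input-to-state stable (ISS) systems to a plant and an estimator whose error dynamics is itself ISS. Karafyllis and Krstic [11] avoid small-gain restrictions on an unmodeled subsystem by dynamic damping, which in general gives regulation to an assigned neighborhood. Supervisory control [12] switches among candidate controllers for a single plant.

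Closest to our method are algorithms that move the estimate in one direction along a search curve for as long as an error is observed. They go back to Mårtensson [13] and Pomet [14]. They were developed for nonlinear parametrization in [2, 3], where several parameters are handled up to a prescribed tolerance. Such a search stops at a point that attracts from one side only. An arbitrarily small signal from a neighbor can push it past that point, and the ensuing transient can push the neighbor in turn. Whether the choice of curve could provide robustness was raised in the conclusion of [2].

We show that a suitable curve, together with a suitable speed, gives robustness to interconnection. The construction has three ingredients.

1. The search curve is the projection of a curve that fills a cube with *one extra dimension*. Every parameter value is then taken on a set of positive Hausdorff dimension, which cannot be crossed by sufficiently small pushes.
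2. The search speed is so flat a function of the error that reducing the error by any fixed factor outweighs any power of the speed.
3. Each subsystem divides its error by the distance it has searched. These divisors replace the weights of the small-gain theorem, which therefore need not be known.

The use of Hölder space-filling curves for searching is borrowed from global optimization [15], and the third ingredient resembles distributed power control [16]. To our knowledge, the trapping argument that combines the three is new.

Section 2 states the problem. Section 3 gives the assumptions, the algorithm and its properties in isolation. Section 4 contains the main results, Section 5 concludes, and Section 6 contains the proofs.

## 2 Problem Formulation

Consider $N$ interconnected systems
$$
\dot{\mathbf x}_i=\mathbf f_i(\mathbf x_i,\theta_i)+\mathbf c_i(\mathbf x,t)+\mathbf g_i(\mathbf x_i)u_i,\qquad i=1,\dots,N. \tag{1}
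$$
Here $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$, $u_i\in\mathbb R$, and all functions are continuous. The parameters $\theta_i\in\mathbb R^{d_i}$, $d_i\ge1$, and the couplings $\mathbf c_i$ are unknown. Each system has a goal function $\psi_i(\mathbf x_i,t)$ of class $C^1$ with $L_{\mathbf g_i}\psi_i\neq0$.

Put $f_i(\mathbf x_i,\theta,t)=L_{\mathbf f_i(\mathbf x_i,\theta)}\psi_i$ and $h_i=L_{\mathbf c_i}\psi_i$. The certainty-equivalence control
$$
u_i=-(L_{\mathbf g_i}\psi_i)^{-1}\Big(f_i(\mathbf x_i,\hat\theta_i,t)+\frac{\partial\psi_i}{\partial t}+K_i\psi_i\Big) \tag{2}
$$
gives the error model
$$
\dot\psi_i=-K_i\psi_i+\Delta_i+h_i,\qquad \Delta_i=f_i(\mathbf x_i,\theta_i,t)-f_i(\mathbf x_i,\hat\theta_i,t). \tag{3}
$$

The following is the problem of [1], stated for $N$ systems and with exact convergence as the goal.

**Problem 1.** Generate $K_i$ and $\hat\theta_i$ from $\mathbf x_i$ and $t$ alone so that, for all parameters and all initial states of (1):

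1) the closed loop is forward-complete;

2) the state $\mathbf x$, the controller states and the gains $K_i$ are bounded;

3) $\psi_i(\mathbf x_i(t),t)\to0$ for every $i$.

The uncertainty need not vanish on the goal set. Requirement 2) rules out suppressing it by an ever increasing gain. All statements below apply to every maximal solution, so uniqueness of solutions is not needed.

## 3 Assumptions and properties of the decoupled algorithm

We make three assumptions on (1). The first plays the role of Assumption 1 in [1].

**Assumption 1 (Goal functions).** Along any solution on $[0,T)$, $T\le\infty$, boundedness of $\psi_1,\dots,\psi_N$ implies boundedness of $\mathbf x$.

**Assumption 2 (Parametrization).** There are known continuous nondecreasing functions $\Lambda_i\ge1$ such that
$$
|f_i(\mathbf x_i,\theta,t)-f_i(\mathbf x_i,\theta',t)|\le\Lambda_i(R)\|\theta-\theta'\|
$$
whenever $\|\mathbf x_i\|,\|\theta\|,\|\theta'\|\le R$ and $t\ge0$.

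**Assumption 3 (Couplings).** There are kernels $\beta_{ij}$ such that along any solution
$$
|h_i|\le\varepsilon+\sum_j\beta_{ij}*|\psi_j|.
$$
The nonnegative function $\varepsilon\in L_p$ may depend on the solution. Neither $\beta_{ij}$ nor $\varepsilon$ is known.

Assumption 2 replaces the monotonicity, growth and realizability conditions of [1]. The pointwise coupling bound of [1] is the case of Assumption 3 in which $\varepsilon=0$ and the kernels are point masses at zero.

We now describe the algorithm. Fix $d\ge1$ and put
$$
a=\frac1{d+1},\qquad M=3(d+1),\qquad\text{so that } Ma=3.
$$
The Peano–Hilbert curve maps an interval onto a $(d+1)$-dimensional cube and is Hölder with exponent $a$ [15]. Rescaling it and attaching a segment at each end gives a surjection
$$
(P_0,Q):[0,1]\to[-1,1]^d\times[0,1],\qquad P_0(0)=P_0(1)=0,
$$
which is $a$-Hölder with some constant $H$. The search curve is
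$$
P(s)=\sqrt n\,P_0(s-n),\qquad s\in[n,n+1],\quad n=0,1,2,\dots
$$
The coordinate $Q$ is used only to prove the second property below.

**Lemma 1 (Search curve).**

P1) $\|P(s)\|\le\sqrt{ds}$ and $\|P(s)-P(s')\|\le 2H\sqrt{\max\{s,s'\}}\,|s-s'|^a$.

P2) Let $\theta\in\mathbb R^d$ and let $n\ge\max\{1,\|\theta\|^2\}$ be an integer. If countably many intervals $J_k$ cover $\{s\in[n,n+1]:P(s)=\theta\}$, then $\sum_k|J_k|^a\ge1/H$. In particular, $P$ maps onto $\mathbb R^d$.

Define
$$
\Phi(r)=\exp(-e^{1/r})\quad(r>0),\qquad \Phi(r)=0\quad(r\le0).
$$
This function is smooth and nondecreasing, with values in $[0,1)$. For any $A>0$ and $b\in(0,1)$ there is $C$ such that, for all $r\ge0$,
$$
r\Phi'(r)\le1,\qquad \Phi(r)\le Cr^A,\qquad \Phi(br)\le C\,r\,\Phi(r)^A. \tag{4}
$$
For the first inequality, note that $r\Phi'(r)=ue^{-u}\ln u\le u^2e^{-u}$ with $u=e^{1/r}$. In the other two, the ratio of the two sides is continuous on $(0,\infty)$ and tends to zero at both ends.

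Given a continuous error signal $\zeta(t)\ge0$, the adaptation algorithm is
$$
\boxed{\;
\dot q=-q+\zeta,\qquad
\dot s=\eta^M,\qquad
\dot{\hat\theta}=\int_s^{s+\eta}\big(P(r)-\hat\theta\big)\,dr,\qquad
\eta=\Phi(q/s).\;} \tag{5}
$$
The initial values $q(0)\ge0$, $s(0)\ge1$ and $\hat\theta(0)\in\mathbb R^d$ are arbitrary. System (5) is time-invariant, has a $C^1$ right-hand side, and depends on the plant only through $d$. Its last differential equation lets $\hat\theta$ follow the nondifferentiable curve $P$ with a lag.

**Lemma 2 (Properties of the decoupled algorithm).** Let (5) be driven by any continuous $\zeta\ge0$ on $[0,T)$. There is a function $\ell(t)\ge0$ with $\dot\ell\ge-\ell$ such that

P3) $0\le\dot s\le1$, $\quad\|\hat\theta\|\le C\sqrt s$, $\quad\|\dot{\hat\theta}\|\le C\sqrt s\,\eta$, $\quad\|\hat\theta-P(s)\|\le C\sqrt s\,\ell^a$.

If $T=\infty$, then in addition

P4) $\displaystyle\int_0^\infty s^{-2}\eta\,\ell^{M-1}dt<\infty$;

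P5) $\displaystyle\int_t^{t+1}\eta^n\,d\tau\ge c\,\eta(t)^{n+1}$ for $n\in\{1,M\}$ and all $t\geq 0$;

P6) if $s$ is bounded, then $q\to0$ and $\hat\theta$ converges.

## 4 Main Results

The central theorem involves only signals. It does not require the plant to have the form (1).

**Theorem 1 (Adaptive small-gain theorem).** Let $N$ copies of (5), with dimensions $d_1,\dots,d_N$, be driven by continuous signals $\zeta_i\ge0$ on $[0,T)$, $T\le\infty$. Suppose that:

1) there are vectors $\theta_i\in\mathbb R^{d_i}$, constants $L,\mu>0$, kernels $\nu_{ij}$ and a nonnegative function $\omega\in L_p\cap L_\infty$ such that, for every $i$,
$$
\zeta_i\le\omega+L\langle\hat\theta_i-\theta_i\rangle_\mu+\sum_{j=1}^N\nu_{ij}*\zeta_j; \tag{6}
$$

2) the matrix $G=(|\nu_{ij}|)$ satisfies $\rho(G)<1$.

Then

C1) all $\zeta_i$, $q_i$, $s_i$ and $\hat\theta_i$ are bounded on $[0,T)$;

C2) if $T=\infty$, then $s_i$ and $\hat\theta_i$ converge, and $\int_t^{t+1}\zeta_i\,d\tau\to0$. In particular, $\zeta_i\to0$ if $\zeta_i$ is uniformly continuous.

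Condition 2) is the usual small-gain condition for (6) when $\hat\theta_i=\theta_i$. Adaptation therefore consumes none of the small-gain margin. None of $N$, $L$, $\mu$, $\nu_{ij}$, $\omega$ or $\|\theta_i\|$ enters the algorithm. No excitation is assumed, and accordingly the limit of $\hat\theta_i$ need not be $\theta_i$.

We apply the theorem to Problem 1. Choose $\lambda_i>0$ and $\kappa>0$, and put $D_i=\Lambda_i(\|\mathbf x_i\|+\|\hat\theta_i\|)$.

**Theorem 2 (Solution of Problem 1).** Let Assumptions 1–3 hold. Apply the controls (2), with $\hat\theta_i$ generated by (5) from $\zeta_i=|\psi_i|$. Suppose that one of the following holds:

1) $K_i=\lambda_i+\kappa D_i$, and the matrix $(|\beta_{ij}|/\lambda_i)$ has spectral radius less than one;

2) $K_i=\lambda_is_i+\kappa D_i$, with no restriction on the kernels $\beta_{ij}$.

Then

C1) the closed loop is forward-complete, and $\mathbf x$, the controller states and the gains $K_i$ are bounded;

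C2) $\psi_i\to0$ and $\hat\theta_i$ converges for every $i$;

C3) $\int_t^{t+\tau}\Delta_i\,dt'\to0$ for every $\tau>0$, and hence $\Delta_i\to0$ if $\Delta_i$ is uniformly continuous.

If all $\Lambda_i$ are bounded, the same holds with $\kappa=0$.

The term $\kappa D_i$ is the nonlinear damping of modular adaptive design [17], and $\kappa$ may be arbitrarily small. It keeps the state bounded while the estimate is wrong. By C3), the uncertainty itself is cancelled by the estimate. Raising local gains to overcome couplings, as in case 2), is the idea of Gavel and Šiljak [5]. Here the gains remain bounded even though the parametrization has no structure.

The next result allows nonlinear gains and unmatched uncertainties. Let
$$
\dot{\mathbf x}_i=F_i(\mathbf x,\theta_i,\vartheta_i,t) \tag{7}
$$
describe subsystems whose local controllers are already in place and use the parameter values $\vartheta_i$. The functions $F_i$ are continuous.

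**Theorem 3 (Networks with nonlinear gains).** Suppose that:

1) $\theta_i$ lies in a known compact convex set $\Theta_i\subset\mathbb R^{d_i}$, and $\|F_i\|\le B(\|\mathbf x\|)$ for $\theta_i,\vartheta_i\in\Theta_i$ and all $t$, where $B$ is known and nondecreasing;

2) there are known $\beta_0\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and $\gamma_{ij}\in\mathcal K_\infty\cup\{0\}$ such that, for all continuous $\Theta_i$-valued signals $\vartheta_i$, every solution satisfies, for $t\ge t_0\geq0$,
$$
\|\mathbf x_i(t)\|\le\max\Big\{\beta_0(\|\mathbf x_i(t_0)\|,t-t_0),\ \gamma(\|\vartheta_i-\theta_i\|_{[t_0,t]}),\ \max_{j\ne i}\gamma_{ij}(\|\mathbf x_j\|_{[t_0,t]})\Big\};
$$

3) $\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_ni_1}(r)<r$ for every cycle and every $r>0$.

Then there are continuous functions $\phi_i$, determined by the known data, with the following property. Let (5) be driven by $\zeta_i=\phi_i(\|\mathbf x_i\|)$, and let $\vartheta_i$ be the Euclidean projection of $\hat\theta_i$ onto $\Theta_i$. Then the closed loop is forward-complete, all its states are bounded, the estimates converge, and $\mathbf x(t)\to0$.

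Conditions 2) and 3) are the hypotheses of the ISS small-gain theorem [18, 19], with the parameter errors as inputs. That theorem gives $\mathbf x\to0$ if the parameter errors tend to zero. Theorem 3 gives the same conclusion without identifying the parameters, and for merely continuous dependence on them.

One might hope to replace the small-gain condition in Theorem 1 by stability of the network with known parameters. This is impossible for any common error-driven algorithm. Let $\operatorname{sat}$ denote projection onto $[-1,1]$, and consider
$$
\begin{aligned}
\dot\psi_1&=-\psi_1+c(t)\psi_2+\operatorname{sat}\theta_1-\operatorname{sat}\hat\theta_1,\\
\dot\psi_2&=-\psi_2-c(t)\psi_1-\operatorname{sat}\theta_2+\operatorname{sat}\hat\theta_2,
\end{aligned}
\qquad |c(t)|\le1. \tag{8}
$$
With correct parameters, $\psi_1^2+\psi_2^2$ decays as $e^{-2t}$. The signals $\zeta_i=|\psi_i|$ satisfy (6) with $\nu_{12}=\nu_{21}=E_1$ and $\nu_{11}=\nu_{22}=0$, so $\rho(G)=1$.

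**Proposition 1 (The threshold is exact).** Let $\mathcal A$ be any causal map from continuous scalar signals to continuous scalar signals, and let $\hat\theta_i=\mathcal A(\psi_i)$ for $i=1,2$. Then there are parameters and a continuous coupling $c$, $|c|\le 1$, for which (8) has the solution $\psi_1\equiv\psi_2\equiv1$.

**Example.** The oscillators considered in [1] are
$$
\dot x_1=x_2,\quad \dot x_2=f_x(x_1,\theta_x)+k_1y_1+u_x,\qquad
\dot y_1=y_2,\quad \dot y_2=f_y(y_1,\theta_y)+k_2x_1+u_y,
$$
with $\psi_x=x_1+x_2$ and $\psi_y=y_1+y_2$. Since $\dot y_1=-y_1+\psi_y$, we have
$$
|k_1y_1|\le|k_1y_1(0)|e^{-t}+|k_1|\,E_1*|\psi_y|,
$$
and symmetrically for $k_2x_1$. Assumptions 1 and 3 follow from these filter equations.

For two particular monotone functions $f_x,f_y$, the condition obtained in [1] is $k_1k_2<\lambda_x\lambda_y/20$. Case 1) of Theorem 2, with any $\kappa>0$, requires only
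$$
|k_1k_2|<\lambda_x\lambda_y .
$$
It applies equally to non-monotone functions such as $\theta_1\sin(\theta_2x_1+\theta_3)$ with $\theta\in\mathbb R^3$. At $k_1k_2=\lambda_x\lambda_y$, the loop with known parameters and gains $\lambda_x,\lambda_y$ already has nonzero equilibria. Case 2) covers all $k_1,k_2$.

## 5 Conclusion

For networks obeying the fading-memory estimates (6), the small-gain condition for known parameters also suffices for decentralized adaptation, and one algorithm serves for all such networks. In the problem of [1], this removes monotonicity, the realizability equation and the factors $1+D/D_1$.

The results have limits. Algorithm (5) is far too slow for direct use, and we claim neither Lyapunov stability nor a rate of convergence. The theorem of [1] yields $L_2$ bounds and admits target dynamics described only by gains from $L_2$. Theorem 2 does neither, so it does not contain that theorem. Finally, Proposition 1 uses the fact that both subsystems run the same algorithm. We do not know whether different error-driven algorithms, agreed in advance, can handle stable networks with $\rho(G)>1$ without raising the feedback gains.

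## 6 Proofs of the theorems

### 6.1 Proof of Lemma 1

The first bound in P1) is immediate. The second holds with constant $H$ when $s,s'$ lie in the same interval $[n,n+1]$. Otherwise, compare each of the two points with the nearest integer between them, where $P$ vanishes.

For P2), note that $\theta/\sqrt n\in[-1,1]^d$. Hence $(P_0,Q)$ takes every value $(\theta/\sqrt n,r)$ with $r\in[0,1]$, and $Q(\cdot-n)$ maps the level set onto $[0,1]$. The images of the sets $J_k\cap[n,n+1]$ therefore cover $[0,1]$. Their diameters are at most $H|J_k|^a$, which gives P2). ∎

### 6.2 Proof of Lemma 2

Choose $r_0$ with $P(r_0)=\hat\theta(0)$, and define $\ell$ by
$$
\dot\ell=\eta(2\eta-\ell),\qquad \ell(0)=|r_0-s(0)|.
$$
Then $\ell\ge0$ and $\dot\ell\ge-\ell$.

Put $W(t,\tau)=\exp(-\int_\tau^t\eta)$. Variation of constants gives $\hat\theta(t)=\int P\,d\pi_t$, where
$$
\pi_t=W(t,0)\,\delta_{r_0}+\int_0^tW(t,\tau)\,\mathrm{Leb}\big|_{[s(\tau),\,s(\tau)+\eta(\tau)]}\,d\tau .
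$$
This is a probability measure supported in $[0,\max\{r_0,s(t)+1\}]$. By P1), $\|\hat\theta\|\le C\sqrt s$, and the bound on $\dot{\hat\theta}$ then follows from (5).

The function $\bar\ell(t)=\int|r-s(t)|\,d\pi_t(r)$ is locally Lipschitz, and almost everywhere
$$
\dot{\bar\ell}\le\dot s+\eta^2/2-\eta\bar\ell\le\eta(2\eta-\bar\ell).
$$
Thus $\bar\ell\le\ell$. Property P1) and Jensen's inequality give $\|\hat\theta-P(s)\|\le C\sqrt s\,\ell^a$. This proves P3).

By convexity, $(M-1)\ell^{M-2}(2\eta-\ell)\le(2\eta)^{M-1}-\ell^{M-1}$. Hence
$$
\frac d{dt}\frac{\ell^{M-1}}{s^2}\le 2^{M-1}\frac{\dot s}{s^2}-\frac{\eta\,\ell^{M-1}}{s^2}.
$$
Since $\int_0^\infty\dot s\,s^{-2}dt\le1$, integration gives P4).

The ratio $\xi=q/s$ satisfies $\dot\xi\ge-2\xi$, so $\dot\eta\ge-2$ by (4). Consequently $\eta\ge\eta(t)/2$ on $[t,t+\eta(t)/4]$, which gives P5).

Let $s$ be bounded. Then $\int_0^\infty\eta^M<\infty$, so $\eta\to0$ by P5), and hence $q\to0$. If $\int_0^\infty\eta<\infty$, then $\dot{\hat\theta}$ is integrable by P3). If $\int_0^\infty\eta=\infty$, the equation for $\ell$ gives $\ell\to0$, and so $\hat\theta\to P(\lim s)$. This proves P6). ∎

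### 6.3 The trapping lemma

**Lemma 3.** Let $N$ copies of (5) be driven by continuous signals $\zeta_i\ge0$ on $[0,\infty)$, and let $U=\{i:s_i\to\infty\}$. It is impossible that $U$ is nonempty, that (6) holds for all $i\in U$, and that the matrix $(|\nu_{ij}|)_{i,j\in U}$ has spectral radius less than one.

*Proof.* Assume that all three statements hold. We show that a subsystem whose weighted search distance is nearly the largest cannot cross a whole level set of $P$.

**Step 1: Filtered inequalities.** Decreasing $\mu$ preserves (6). Choose $\mu<1$ so small that the numbers $g_{ij}=\int e^{\mu\tau}d\nu_{ij}$, $i\in U$, are finite and their $U\times U$ block has spectral radius less than one. We omit the index $\mu$ from $\langle\cdot\rangle_\mu$.

We have $q_i=q_i(0)e^{-t}+E_1*\zeta_i$. Convolutions commute, so
$$
E_1*\nu_{ij}*\zeta_j\le\nu_{ij}*q_j\le g_{ij}\langle q_j\rangle .
$$
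Also $E_1*\langle v\rangle\le\langle v\rangle/(1-\mu)$ for any signal $v$. Therefore
$$
q_i\le w+C\langle\hat\theta_i-\theta_i\rangle+\sum_jg_{ij}\langle q_j\rangle,\qquad i\in U, \tag{9}
$$
where $w=Ce^{-t}+E_1*\omega$.

Let $I_k=[k,k+1]$ for $k=0,1,\dots$, and $w_k=\max_{I_k}w$. Then
$$
w_k\le Ce^{-k}+C\sum_{m\le k}e^{-(k-m)}\int_{I_m}\omega .
$$
The inequalities of Jensen and Young give $\sum_kw_k^p<\infty$.

**Step 2: Weights and a growth bound.** There are $v_1,\dots,v_N\in(0,1]$ and $b\in(0,1)$ with
$$
\sum_jg_{ij}v_j\le b^4v_i,\qquad i\in U. \tag{10}
$$
To obtain them, choose the weights on $U$ from the spectral radius condition, and then take the remaining weights small. Put
$$
S(t)=\max_j\frac{s_j(t)}{v_j},\qquad S_k=S(k+2).
$$
The function $S$ is nondecreasing and Lipschitz, it tends to infinity, and $S\ge s_j\ge1$.

Let $Y(t)=\max_j\|q_j\|_{[0,t]}/v_j$. For $j\notin U$, the signal $q_j$ is bounded by P6). Thus (9), (10) and P3) give $Y\le C\sqrt S+b^4Y$, and so
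$$
q_j(t)\le C\sqrt{S(t)}\qquad\text{for all }j. \tag{11}
$$

**Step 3: The error during a crossing.** Put $\xi_j=q_j/s_j$ and
$$
y_{j,k}=\max_{I_k}\xi_j,\qquad z_k=\max_j\max_{I_k}\langle\xi_j\rangle .
$$
Fix $i\in U$, and write $a,M,P,\ell,\eta,y_k$ for the quantities belonging to copy $i$. Let $J_k=[s_i(k),s_i(k+1)]$, and define
$$
\mathcal W_i=\{k:\ s_i(k)\ge b\,v_iS_k\ \text{ and }\ \theta_i\in P(J_k)\}.
$$
Our aim is to prove
$$
\sum_{k\in\mathcal W_i}|J_k|^a<\infty. \tag{12}
$$

Let $k\in\mathcal W_i$. From $Ma=3$ and (11),
$$
|J_k|^a\le\Phi(y_k)^3,\qquad y_k\le CS_k^{-1/2},\qquad y_k\le z_k. \tag{13}
$$
In particular, $|J_k|^a\le Cz_k$ by (4). Since $\theta_i\in P(J_k)$, properties P1) and P3) give
$$
\|\hat\theta_i(k)-\theta_i\|\le C\sqrt{S_k}\,\big(\ell(k)^a+z_k\big).
$$

For $\tau\le k+1$ we have $\eta(\tau)\le C\xi_i(\tau)\le Cz_ke^{\mu(k-\tau)}$. Integrating the bound on $\dot{\hat\theta}_i$ in P3) yields
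$$
\|\hat\theta_i(\tau)-\hat\theta_i(k)\|\le C\sqrt{S_k}\,z_ke^{\mu(k-\tau)} .
$$
Hence, on $I_k$,
$$
\langle\hat\theta_i-\theta_i\rangle\le C\sqrt{S_k}\,\big(\ell(k)^a+z_k\big).
$$

On $I_k$ we also have $\langle q_j\rangle\le v_jS_kz_k$ and $s_i\ge bv_iS_k$. Dividing (9) by $s_i$ and using (10), we obtain
$$
y_k\le Cw_k+C\ell(k)^a+\big(b^3+CS_k^{-1/2}\big)z_k .
$$
For large $k$ the coefficient of $z_k$ is at most $b^2$. If also $y_k>bz_k$, then $(1-b)y_k\le Cw_k+C\ell(k)^a$. Thus every large $k\in\mathcal W_i$ satisfies at least one of
$$
\text{(A)}\ \ y_k\le Cw_k,\qquad \text{(B)}\ \ y_k\le C\ell(k)^a,\qquad \text{(C)}\ \ y_k\le bz_k .
$$

**Step 4: Summation.** By (13), it suffices to show that $\Phi(y_k)^3$ is summable over each of these three classes.

*Case (A).* By (4), $\Phi(y_k)^3\le Cw_k^p$, which is summable.

*Case (B).* On $[k,k+2]$ we have $\ell\ge e^{-2}\ell(k)\ge cy_k^{1/a}$. By (13), we also have $s_i^{-2}\ge S_k^{-2}\ge cy_k^4$ there. Apply P5) with $n=1$ at a point of $I_k$ where $\xi_i=y_k$, and then use (4):
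$$
\int_k^{k+2}s_i^{-2}\eta\,\ell^{M-1}dt\ \ge\ c\,y_k^{\,4+(M-1)/a}\,\Phi(y_k)^2\ \ge\ c\,\Phi(y_k)^3 .
$$
The left-hand side is summable by P4).

*Case (C).* The maximum defining $z_k$ is attained. So there are $j$ and $m\le k$ with
$$
z_k\le y_{j,m},\qquad z_k\le e^{-\mu(k-m-1)}y_{j,m}\le Ce^{-\mu(k-m)}\sqrt{S_k},
$$
where the last step uses (11). Let $M_j$ be the exponent of copy $j$. The last inequality in (4), together with P5) for $n=M_j$, gives
$$
\Phi(y_k)\le\Phi(bz_k)\le Cz_k\,\Phi(y_{j,m})^{M_j+1}\le Ce^{-\mu(k-m)}\sqrt{S_k}\int_m^{m+2}\dot s_j\,dt .
$$
Moreover, $\Phi(y_k)^2\le Cy_k^5\le CS_k^{-5/2}$, and $s_j\le S_k$ on $[m,m+2]$. Therefore
$$
\Phi(y_k)^3\le C\sum_{j=1}^N\sum_{m\le k}e^{-\mu(k-m)}\int_m^{m+2}\frac{\dot s_j}{s_j^2}\,dt .
$$
The sum of the right-hand side over $k$ is finite, because $\int_0^\infty\dot s_js_j^{-2}dt\le1$. This proves (12) for every $i\in U$.

**Step 5: The contradiction.** Some index $i$ satisfies $s_i(T)=v_iS(T)$ along a sequence of times $T\to\infty$. This index belongs to $U$. For such a $T$, put $n=\lfloor s_i(T)\rfloor-1$ and
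$$
X=\{s\in[n,n+1]:P(s)=\theta_i\}.
$$
For large $T$, the intervals $J_k$ with $k\le T$ cover $X$. If such an interval meets $X$, then
$$
s_i(k)\ge n-1\ge v_iS(T)-3,\qquad S_k\le S(T)+C .
$$
Since $b<1$ and $S(T)\to\infty$, all these indices $k$ belong to $\mathcal W_i$ once $T$ is large. They also tend to infinity with $T$, because $s_i(k)\le s_i(0)+k$.

By P2), the sum of $|J_k|^a$ over these indices is at least $1/H$. Hence the tails of the series (12) do not tend to zero, a contradiction. ∎

### 6.4 Proof of Theorem 1

Choose $v>0$ and $b<1$ with $Gv\le bv$, and put $Z(t)=\max_i\|\zeta_i\|_{[0,t]}/v_i$. From (6) and P3),
$$
(1-b)Z(t)\le C\max_i\sqrt{s_i(t)}.
$$
Thus C1) holds as soon as all $s_i$ are bounded. For $T<\infty$ they are bounded because $\dot s_i\le1$.

For $T=\infty$ they are bounded by Lemma 3, since every principal submatrix of $G$ has spectral radius at most $\rho(G)$. Being monotone, the $s_i$ converge. By P6), the estimates converge and $q_i\to0$. Finally,
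$$
\int_t^{t+1}\zeta_i\,d\tau\le e\,q_i(t+1), \tag{14}
$$
which gives C2). ∎

### 6.5 Proof of Theorem 2

Consider a maximal solution on $[0,T)$. Since $\Lambda_i\ge1$ is nondecreasing, Assumption 2 gives the separation, in the spirit of [7],
$$
|\Delta_i|\le\Lambda_i(\|\theta_i\|)\,D_i\,\|\hat\theta_i-\theta_i\| .
$$

Suppose that $K_i\ge\lambda+\kappa D_i$ on $[t_0,T)$ for some $\lambda>0$ and $t_0<T$. Apply variation of constants to (3), using Assumption 3 and
$$
\int_{t_0}^tD_i(\tau)\exp\Big(-\kappa\int_\tau^tD_i\Big)d\tau\le\frac1\kappa .
$$
The result is
$$
|\psi_i|\le Ce^{-\lambda t}+E_\lambda*\varepsilon+C\langle\hat\theta_i-\theta_i\rangle_{\lambda/2}+\sum_j(E_\lambda*\beta_{ij})*|\psi_j| . \tag{15}
$$
After enlarging the first constant, (15) holds on all of $[0,T)$. If $\kappa=0$ and $\Lambda_i$ is bounded, it follows directly from $|\Delta_i|\le C\|\hat\theta_i-\theta_i\|$. Inequality (15) has the form (6), because $E_\lambda*\varepsilon\in L_p\cap L_\infty$. Its kernels have masses $|\beta_{ij}|/\lambda$.

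*Case 1).* Take $t_0=0$ and $\lambda=\lambda_i$ in (15). By Theorem 1, the goal functions and controller states are bounded. By Assumption 1, so is $\mathbf x$. Hence $T=\infty$.

*Case 2).* Since $s_i\ge1$, inequality (15) again holds with $\lambda=\lambda_i$. Suppose that $T<\infty$. The estimates are bounded by P3), so $Z(t)=\max_i\|\psi_i\|_{[0,t]}$ satisfies $Z\le C+C\int_0^tZ$. Gronwall's inequality and Assumption 1 then bound the whole solution, contradicting maximality. Thus $T=\infty$.

Fix $\lambda$ larger than the spectral radius of $(|\beta_{ij}|)$. If $s_i\to\infty$, then eventually $\lambda_is_i\ge\lambda$, so (15) holds for this $i$ with this $\lambda$. Lemma 3 shows that no such $i$ exists.

By P6), all $q_j$ and $\hat\theta_j$ are bounded. By (14), the functions $E_{\lambda_i}*|\psi_j|$ are bounded too. Now (15) with $\lambda=\lambda_i$ bounds $\psi_i$, and Assumption 1 bounds $\mathbf x$.

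*Both cases.* The gains $K_i$ are continuous functions of bounded states, so C1) holds. By P6) and (14), the estimates converge and $\int_t^{t+1}|\psi_i|\to0$. By (3), $|\dot\psi_i|\le C+\varepsilon$, so $\psi_i$ is uniformly continuous. This proves C2).

Assumption 3 now gives $\int_t^{t+\tau}|h_i|\to0$. Integrating (3) over $[t,t+\tau]$ proves C3). ∎

### 6.6 Proof of Theorem 3

We use the following result of Dashkovskiy, Rüffer and Wirth [19]. Under the cycle condition 3), there are $\sigma_i\in\mathcal K_\infty$ with $\gamma_{ij}(\sigma_j(r))<\sigma_i(r)$ for all $r>0$ and $i\neq j$.

Put $V_i=\sigma_i^{-1}(\|\mathbf x_i\|)$ and
$$
\chi(r)=\max\Big\{r/2,\ \max_{i\ne j}\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j(r)\Big\}.
$$
Then $\chi\in\mathcal K_\infty$ and $\chi(r)<r$ for $r>0$. For some known $\tilde\beta\in\mathcal{KL}$ and $\tilde\gamma\in\mathcal K_\infty$, condition 2) gives
$$
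V_i(t)\le\max\Big\{\tilde\beta(V_i(t_0),t-t_0),\ \tilde\gamma(\|\vartheta_i-\theta_i\|_{[t_0,t]}),\ \chi\big(\max_j\|V_j\|_{[t_0,t]}\big)\Big\}. \tag{16}
$$

Let $R=1+\tilde\gamma(\max_i\operatorname{diam}\Theta_i)$. Taking $t_0=0$ and suprema in (16) shows that $\mathbf x$ is bounded. Together with P3), this gives forward completeness. Taking $t_0=t/2$ and upper limits gives $\limsup V_i\le R-1$. Hence all $V_i\le R$ after some time $t_1$. By condition 1), on $[t_1,\infty)$ the $V_i$ have a common modulus of continuity determined by the known data.

We now rescale the $V_i$ so that (6) holds, in the spirit of changing supply functions [20]. Choose $r_0>r_1>r_2=R$ with $\chi(r_0)<R$, and put $r_{n+3}=\chi(r_n)$. This sequence decreases strictly to zero. For each $n\ge2$ choose:

- $T_n>0$ with $\tilde\beta(R,T_n)\le r_{n+1}$;
- $\tau_n\in(0,1]$ such that, after $t_1$, no $V_j$ varies by more than $r_{n-2}-r_{n-1}$ within time $\tau_n$.

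Let $\phi(0)=0$, let $\phi=1$ on $[r_1,\infty)$, and set
$$
\phi(r_n)=e^{-T_n-1}\min\Big\{\tilde\gamma^{-1}(r_{n+1}),\ \frac{\tau_n\phi(r_{n-1})}{2N}\Big\},\qquad n\ge2 .
$$
Interpolate linearly. The function $\phi$ is continuous, nondecreasing and positive on $(0,\infty)$. Take $\phi_i=\phi\circ\sigma_i^{-1}$, so that $\zeta_i=\phi(V_i)$. We claim that
$$
\zeta_i\le e^{t_1-t}+\langle\hat\theta_i-\theta_i\rangle_1+\frac1{2N}\sum_jE_1*\zeta_j . \tag{17}
$$

The claim is clear if $t\le t_1$ or $V_i(t)=0$. Otherwise $V_i(t)\in(r_{n+1},r_n]$ for some $n\ge2$, and $\zeta_i(t)\le\phi(r_n)$. If $t<t_1+T_n+1$, then $\phi(r_n)\le e^{-T_n-1}\le e^{t_1-t}$.

If $t\ge t_1+T_n+1$, use (16) with $t_0=t-T_n$. Its first term is smaller than $V_i(t)$, which leaves two possibilities.

- We have $\|\vartheta_i-\theta_i\|\ge\tilde\gamma^{-1}(r_{n+1})$ somewhere in $[t_0,t]$. Projection onto $\Theta_i$ does not increase the distance to $\theta_i$, so $\langle\hat\theta_i-\theta_i\rangle_1(t)\ge\phi(r_n)$.
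- We have $V_j(t')>r_{n-2}$ for some $j$ and some $t'\in[t_0,t]$. Then $\zeta_j\ge\phi(r_{n-1})$ on $[t'-\tau_n,t']$, so
$$
(E_1*\zeta_j)(t)\ge\tau_ne^{-T_n-1}\phi(r_{n-1})\ge2N\phi(r_n).
$$

This proves (17), whose gain matrix has spectral radius $1/2$. Theorem 1 applies. The signals $\zeta_i$ are uniformly continuous, so $\zeta_i\to0$, and hence $\mathbf x_i\to0$. ∎

### 6.7 Proof of Proposition 1

Let $z$ be the response of $\mathcal A$ to the constant signal $1$. Take $\theta_1=1$, $\theta_2=-1$ and $c(t)=\operatorname{sat}z(t)$. If $\psi_1\equiv\psi_2\equiv1$, then $\hat\theta_1=\hat\theta_2=z$, and both right-hand sides of (8) vanish. ∎
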